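# Uniform Internal Stability of Vector and Set Optimization Problems in a Finite-Dimensional Image Space

Claude

*Autonomous unpublished manuscript*

**Abstract** Internal stability in set optimization is usually established for one minimal set at a time. We ask when it holds uniformly over all minimal sets, and whether this can be tested on vector problems. The image space is finite-dimensional and ordered by a closed convex cone with nonempty interior. Objectives are lower semicontinuous, feasible sets converge in the lower Kuratowski-Painlevé sense, and the perturbed problems have the domination property. Stability means lower Hausdorff convergence of conical extensions. For a set $D$ that is bounded below, we prove that all vector problems with values in $D$ are uniformly stable exactly when $D$ satisfies an equi-semicontinuity condition. All set problems with values in $D$ are uniformly stable exactly when, in addition, the barrier cones of subsets of $D$ cut out only finitely many faces of the dual cone. The two stability properties coincide for every $D$ if and only if the ordering cone is polyhedral, and then both always hold. They also coincide when $D$ and the cone are semialgebraic. For convex $D$ they coincide in dimension at most three and for spectrahedral cones, but they can differ in every dimension from four on.

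**Keywords** Set optimization · Internal stability · Barrier cone · Polyhedral cone · Well-quasi-order

**Mathematics Subject Classification** 49J53 · 90C31 · 06A07

## 1 Introduction

In set optimization, the values of a set-valued objective are compared through an order relation between sets [1]. Much of its stability theory has grown by extending theorems of vector optimization.

Gutiérrez, Miglierina, Molho and Novo [2] studied stability in the image space for a fixed objective and a sequence of feasible sets. Their Theorem 4.2 needs no compactness. Under cone lower Hausdorff continuity and a domination property, its proof shows that the conical extension of each minimal set is a lower Hausdorff limit of conical extensions of perturbed minimal sets. The solutions are treated one by one, and convergence of the collection of solutions as a whole is deliberately left aside. Later stability results, such as those in [3–6], give sufficient conditions based on compactness, cone compactness or generalized convexity.

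This suggests two questions. When does a single perturbed problem approximate *all* the minimal sets to a given accuracy? And is it enough to verify this property for vector problems?

We answer both for lower semicontinuous objectives with values in a set $D$ that is bounded below, in a finite-dimensional space ordered by a solid cone. We call $D$ vector-stable or set-stable if all perturbed vector problems or all perturbed set problems in $D$, respectively, are uniformly stable. Vector stability is equivalent to an equi-semicontinuity condition, and also to the stability of set problems one solution at a time (Theorem 3.1). Set stability requires exactly one further condition: the subsets of $D$ must determine only finitely many faces of the dual cone (Theorem 4.1).

For a polyhedral cone both conditions are automatic. Thus a lower bound and lower semicontinuity give a uniform version of the conclusion of [2, Theorem 4.2], with no compactness and no assumption of Hausdorff continuity. For every other cone, some closed set is vector-stable but not set-stable (Theorem 5.1). Convexity of $D$ closes this gap for all cones precisely in dimensions at most three (Theorem 5.2 and Example 5.2). The gap also disappears when both $D$ and the cone are semialgebraic (Theorem 5.3).

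The closest earlier results concern approximation and order theory. Finite approximate domination of vectors for the nonnegative orthant is a form of Dickson's lemma [7] and appears in Tijs [8]. Dörfler and Löhne [9] study the approximation of one convex set by a compact set plus its recession cone, and polyhedrality plays a special role there too. Maclagan's theorem [10], that antichains of upper sets of $\mathbb N^d$ are finite, is the discrete counterpart of our positive result for polyhedral cones. Rado [11] showed that a well-quasi-order need not induce a well-quasi-order on subsets. See [12] for an account and [13] for a quasi-uniform version. We borrow from that theory the triangular arrays in Section 4 and the pattern of Rado's example in Theorem 5.1. To our knowledge, the criterion by faces and its consequences for stability are new.

Section 2 fixes the notation. Sections 3 and 4 characterize vector stability and set stability, and Section 5 compares them.

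## 2 Preliminaries and Notations

Throughout, $Y$ is a finite-dimensional normed space and $K\ne Y$ is a closed convex cone with nonempty interior. We fix $q\in\operatorname{int}K$ and $r>0$ such that the open ball $B(q,r)$ lies in $K$. The excess of a set $B$ over a set $C$ is $e(B,C):=\sup_{b\in B}d(b,C)$. The collection of nonempty subsets of $D$ is $\mathscr P_0(D)$.

### 2.1 Set Relations

The set
$$S:=\{\varphi\in Y^*:\ \varphi\ge0\text{ on }K,\ \varphi(q)=1\}$$
is nonempty, compact and convex, and $K=\{y:\varphi(y)\ge0\text{ for all }\varphi\in S\}$.

For nonempty sets, $B\lesssim^l C$ means $C\subset B+K$, and $B<^lC$ means $C\subset B+\operatorname{int}K$. A member $B$ of a collection $\mathcal G$ belongs to $l\text{-Min}(\mathcal G)$ if $C\in\mathcal G$ and $C\lesssim^lB$ imply $B\lesssim^lC$. Using $<^l$ instead defines $l\text{-WMin}(\mathcal G)$. The collection has the *$l$-domination property* if each $B\in\mathcal G$ satisfies $W\lesssim^lB$ for some $W\in l\text{-Min}(\mathcal G)$.

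For $\varepsilon\ge0$, write $y\le_\varepsilon z$ if $\varphi(y)\le\varphi(z)+\varepsilon$ for all $\varphi\in S$. Write $B\lesssim_\varepsilon C$ if every $z\in C$ satisfies $y\le_\varepsilon z$ for some $y\in B$, that is, if $B\lesssim^lC+\varepsilon q$. Errors add when these relations are composed. By the choice of $r$, for $\varepsilon>0$,
$$B\lesssim_\varepsilon C\ \Rightarrow\ e(C,B+K)\le\varepsilon\|q\|,\qquad e(C,B+K)<r\varepsilon\ \Rightarrow\ B\lesssim_\varepsilon C.\tag{1}$$

A collection has the *Dickson property* if, for every $\varepsilon>0$ and every sequence $\{B_n\}$ in it, there are $n<m$ with $B_n\lesssim_\varepsilon B_m$. A subset of $Y$ has this property if the collection of its singletons does.

The property passes to subcollections. If a nonempty $\mathcal G$ has it, then for each $\varepsilon>0$ there are $B_1,\dots,B_p\in\mathcal G$ such that
$$\text{every }B\in\mathcal G\text{ satisfies }B_j\lesssim_\varepsilon B\text{ for some }j.\tag{2}$$
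Otherwise, successive choices would produce a sequence violating the definition.

### 2.2 Stability Notions

A *region* is a nonempty set $D\subset Y$ contained in $b+K$ for some $b\in Y$. It need not be bounded, closed or convex. For a map $F$ and a set $A$, let $\mathcal F_A:=\{F(a):a\in A\}$.

**Definition 2.1** A *perturbed problem in $D$* consists of a metric space $X$, a map $F:X\rightrightarrows Y$ and nonempty sets $A,A_n\subset X$ such that:

1. $F$ is lower semicontinuous and $\emptyset\ne F(x)\subset D$ for all $x$;
2. every point of $A$ is the limit of a sequence of points $a_n\in A_n$;
3. every $\mathcal F_{A_n}$ has the $l$-domination property.

Set
$$\delta_n(B):=\inf\{e(B,W+K):W\in l\text{-Min}(\mathcal F_{A_n})\}.$$
The problem is *pointwise stable* if $\delta_n(B)\to0$ for every $B\in l\text{-Min}(\mathcal F_A)$. It is *uniformly stable* if this convergence is uniform in $B$.

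**Definition 2.2** A region $D$ is *set-stable* if every perturbed problem in $D$ is uniformly stable. It is *vector-stable* if this holds for every such problem with a single-valued objective.

**Remark 2.1** Since $e(B,W+K)=e(B+K,W+K)$, pointwise stability is the convergence obtained in [2, Theorem 4.2]. That theorem assumes that $F$ is *$K$-lower Hausdorff continuous*, meaning that $e(F(x_0),F(x)+K)\to0$ as $x\to x_0$, for every $x_0$.

If $A_n\subset A$ and $\mathcal F_A$ has the $l$-domination property, every perturbed solution is dominated by an original one. Uniform stability then says that the two solution collections dominate each other up to a vanishing error.

Call a sequence $\{B_n\}$ *separated* if there is $\varepsilon>0$ such that, for $n<m$, neither $B_n\lesssim_\varepsilon B_m$ nor $B_m\lesssim^lB_n$ holds.

**Lemma 2.1**

1. *A pointwise stable problem is uniformly stable if $l\text{-Min}(\mathcal F_A)$ has the Dickson property.*
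2. *The terms of a separated sequence in $\mathscr P_0(D)$ are the values of a perturbed problem in $D$ that is not uniformly stable.*

*Proof* 1. We may assume that $l\text{-Min}(\mathcal F_A)$ is nonempty and apply (2) to it. By (1) and the triangle inequality for the excess,
$$\sup_B\delta_n(B)\le\max_j\delta_n(B_j)+\varepsilon\|q\|.$$
Let $n\to\infty$ and then $\varepsilon\to0$.

2. Take $X=A=\{1/k:k\ge1\}$, $A_n=\{1/k:k\le n\}$ and $F(1/k)=B_k$. The space $X$ is discrete and all values are $l$-minimal. By (1), $\delta_n(B_{n+1})\ge r\varepsilon$ for every $n$. □

### 2.3 Barrier Faces

We count $S$ and $\emptyset$ among the faces of $S$, with $\dim\emptyset=-1$. We use the following facts [14, Section 18]. Faces are closed, and intersections of faces are faces. A proper inclusion of faces increases the dimension. A face that meets the relative interior of another face contains it. In particular,
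$$\Phi\ne\Phi',\quad\dim\Phi=\dim\Phi'\quad\Rightarrow\quad\Phi'\cap\operatorname{ri}\Phi=\emptyset.\tag{3}$$

Fix $\psi\in\operatorname{ri}S$. For each $\varphi\in S$ we can write $\psi=\lambda\varphi+(1-\lambda)\varphi'$ with $\varphi'\in S$ and $0<\lambda\le1$. Hence
$$\psi\ge\lambda\varphi\quad\text{on }K.\tag{4}$$

**Definition 2.3** The *barrier faces* of a region $D$ are the sets
$$\Phi(E):=\Big\{\varphi\in S:\ \sup_{y\in E}\varphi(y)<\infty\Big\},\qquad\emptyset\ne E\subset D.$$

Thus $\Phi(E)$ is the intersection of $S$ with the barrier cone of $E$. It is a face because every element of $S$ is bounded below on $D$.

A sequence $\{y_n\}\subset D$ is *regular, with face $\Phi$ and limit $f$*, if $\varphi(y_n)$ converges to a finite limit $f(\varphi)$ uniformly on the barrier face $\Phi$, and $\varphi(y_n)\to\infty$ for $\varphi\in S\setminus\Phi$.

**Lemma 2.2** *Every sequence in a region has a regular subsequence.*

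*Proof* Choose a subsequence whose set of terms has a barrier face $\Phi$ of largest dimension. The barrier face of any further subsequence contains $\Phi$, and so equals $\Phi$. Therefore $\varphi(y_n)\to\infty$ for $\varphi\notin\Phi$.

If $\Phi\ne\emptyset$, choose a basis of its linear span inside $\Phi$, and pass to a subsequence along which each basis functional converges. Since $\Phi$ is bounded, the convergence is uniform on $\Phi$. □

## 3 Vector Stability

Consider the following condition on a region $D$.

**(E)** If $\varphi_n\to\varphi$ in $S$, $y_n\in D$ and $\sup_n\varphi_n(y_n)<\infty$, then
$$\limsup_n\big(\varphi(y_n)-\varphi_n(y_n)\big)\le0.$$

This is a sequential form of equi-lower semicontinuity [15, Chapter 7] for the functions $\varphi\mapsto\varphi(y)$, $y\in D$. Condition (E) and the notions of Section 2 are invariant under translation. In the proofs we therefore assume that $D\subset K$.

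**Lemma 3.1** *Assume (E), and let $\{y_n\}\subset D$ be regular with face $\Phi$ and limit $f$. If $z\in Y$ and $\varphi(z)<f(\varphi)+\varepsilon$ for all $\varphi\in\Phi$, then $z\le_\varepsilon y_n$ for all large $n$.*

*Proof* Otherwise, along a subsequence, there are $\varphi_n\to\varphi$ in $S$ with $\varphi_n(y_n)<\varphi_n(z)-\varepsilon$. By (E), $\limsup\varphi(y_n)\le\varphi(z)-\varepsilon$ along this subsequence. Hence $\varphi\in\Phi$ and $f(\varphi)\le\varphi(z)-\varepsilon$, a contradiction. □

**Theorem 3.1** *For a region $D$, the following are equivalent:*

1. *$D$ satisfies (E);*
2. *$D$ has the Dickson property;*
3. *every lower semicontinuous map on a metric space whose values are nonempty subsets of $D$ is $K$-lower Hausdorff continuous;*
4. *every perturbed problem in $D$ is pointwise stable;*
5. *$D$ is vector-stable.*

*Proof* 1 ⇒ 2. Given a sequence in $D$, pass to a regular subsequence $\{y_n\}$. Choose $n$ with $\varphi(y_n)<f(\varphi)+\varepsilon$ on its face. Lemma 3.1 gives $y_n\le_\varepsilon y_m$ for large $m$.

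2 ⇒ 3. Fix $x_0$ and $\varepsilon>0$. By (2), there is a finite $G\subset F(x_0)$ with $G\lesssim_\varepsilon F(x_0)$. For $y\in G$, the open set $y+\varepsilon q-\operatorname{int}K$ contains $y$. For $x$ near $x_0$, the value $F(x)$ meets all these sets, so $F(x)\lesssim_\varepsilon G$. By (1), $e(F(x_0),F(x)+K)\le2\varepsilon\|q\|$.

3 ⇒ 4. This is the argument of [2, Theorem 4.2]. Let $B=F(a)$ with $a\in A$. Choose $a_n\in A_n$ converging to $a$, and $W_n\in l\text{-Min}(\mathcal F_{A_n})$ with $W_n\lesssim^lF(a_n)$. Then
$$\delta_n(B)\le e(B,W_n+K)\le e(B,F(a_n)+K)\to0.$$

Assertions 2 and 4 together imply 5, by Lemma 2.1. It remains to show that 4 and 5 both fail when (E) fails.

In that case, after passing to a subsequence, we have $\varphi_n\to\varphi$, $y_n\in D$, $\alpha\in\mathbb R$ and $\varepsilon>0$ such that
$$\varphi_n(y_n)<\alpha+\varepsilon,\qquad\varphi(y_n)>\alpha+2\varepsilon.$$
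A further subsequence satisfies $\varphi_m(y_n)>\alpha+2\varepsilon$ whenever $n<m$. Consequently,
$$y_n\not\le_\varepsilon y_m\qquad(n<m).\tag{5}$$

On $X=\{0\}\cup\{1/n:n\ge1\}$, let $F(1/n)=\{y_1,\dots,y_n\}$ and $F(0)=\{y_k:k\ge1\}$. This map is lower semicontinuous. With $A=\{0\}$ and $A_n=\{1/n\}$, relations (1) and (5) give $\delta_n(F(0))\ge r\varepsilon$. Thus 4 fails.

Finally, pass to a regular subsequence of $\{y_n\}$. By (5) its face is not $S$, so it does not contain $\psi$. We may therefore assume that $\psi(y_n)$ is strictly increasing. The singletons $\{y_n\}$ then form a separated sequence, and 5 fails by Lemma 2.1. □

## 4 Set Stability

By Theorem 3.1, vector problems suffice to test whether each solution of a set problem is stable. Uniformity over the solutions requires one more condition.

**Theorem 4.1** *For a region $D$, the following are equivalent:*

1. *$D$ satisfies (E) and has only finitely many barrier faces;*
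2. *$\mathscr P_0(D)$ has the Dickson property;*
3. *$D$ is set-stable;*
4. *every perturbed problem in $D$ whose values are finite sets is uniformly stable.*

*Proof* 1 ⇒ 2. Suppose that $B_n\in\mathscr P_0(D)$ and that, for some $\varepsilon>0$, the relation $B_n\lesssim_\varepsilon B_m$ fails for all $n<m$. Choose $y_{n,m}\in B_m$ such that no $y\in B_n$ satisfies $y\le_\varepsilon y_{n,m}$. Since $y_{i,n}\in B_n$,
$$y_{i,n}\not\le_\varepsilon y_{n,m}\qquad(i<n<m).\tag{6}$$

We first make the rows of this array regular. Let $N_0=\mathbb N$. Given an infinite set $N_{k-1}$, put $n_k=\min N_{k-1}$. By Lemma 2.2, there is an infinite $N_k\subset N_{k-1}\setminus\{n_k\}$ such that $\{y_{n_k,m}\}_{m\in N_k}$ is regular. After removing finitely many indices from $N_k$, each of its terms differs from the limit by less than $\varepsilon/4$ on the corresponding face.

There are only finitely many barrier faces, so infinitely many of these rows have the same face $\Phi$. Keep only their indices $n_k$, and relabel them $1,2,\dots$. Then (6) still holds, every row $\{y_{i,m}\}_{m>i}$ is regular with face $\Phi$ and some limit $f_i$, and
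$$|\varphi(y_{i,m})-f_i(\varphi)|<\varepsilon/4\qquad(i<m,\ \varphi\in\Phi).$$

Put $z_i=y_{i,i+1}$. By Theorem 3.1, there are $i<n$ with $z_i\le_{\varepsilon/4}z_n$. For every $\varphi\in\Phi$,
$$\varphi(y_{i,n})<\varphi(z_i)+\frac\varepsilon2\le\varphi(z_n)+\frac{3\varepsilon}4<f_n(\varphi)+\varepsilon.$$
Lemma 3.1, applied to row $n$, gives $y_{i,n}\le_\varepsilon y_{n,m}$ for large $m$. This contradicts (6).

2 ⇒ 3. The set $D$ has the Dickson property, so every perturbed problem in $D$ is pointwise stable by Theorem 3.1. It is uniformly stable by Lemma 2.1.

3 ⇒ 4 is immediate.

4 ⇒ 1. The region is vector-stable, so (E) holds. Suppose that it has infinitely many barrier faces. Choose distinct nonempty faces $\Phi_k=\Phi(E_k)$ of the same dimension, and let
$$\varphi_k\in\operatorname{ri}\Phi_k,\qquad M_k:=\sup_{E_k}\varphi_k<\infty.$$
By (3), $\varphi_n$ is unbounded above on $E_k$ whenever $k\ne n$.

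For $n=2,3,\dots$ we successively choose
$$B_n=\{y_{1,n},\dots,y_{n-1,n}\},\qquad y_{k,n}\in E_k,$$
so that $\min_{B_n}\varphi_n>M_n+1$ and the numbers $\min_{B_n}\psi$ increase strictly. By (4), both requirements are met once all the values $\varphi_n(y_{k,n})$ are large enough.

Let $2\le n<m$. The point $y_{n,m}\in B_m$ satisfies $\varphi_n(y_{n,m})\le M_n$, so $B_n\lesssim_1B_m$ fails. The inequality $\min_{B_m}\psi>\min_{B_n}\psi$ rules out $B_m\lesssim^lB_n$. Thus $\{B_n\}$ is a separated sequence of finite sets, and Lemma 2.1 contradicts 4. □

**Remark 4.1** Only linear functionals were used to separate the sets $B_n$. Their convex hulls are therefore separated as well, so for convex $D$ it suffices to test problems whose values are polytopes. Also, the feasible sets in Lemma 2.1 converge in the Hausdorff distance. Requiring this stronger convergence would not remove the obstruction.

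Set stability also bounds the number of perturbed solutions that are needed. It further yields a uniform form of external stability, in terms of approximate solutions of the kind discussed in [2, Remark 3.2].

**Corollary 4.1** *Consider a perturbed problem in a set-stable region, and let $\varepsilon>0$. There are integers $p$ and $n_0$ such that, for every $n\ge n_0$:*

1. *there are $W_1,\dots,W_p\in l\text{-Min}(\mathcal F_{A_n})$ such that each $B\in\mathcal F_A$ satisfies $W_j\lesssim_\varepsilon B$ for some $j$;*
2. *no $W\in l\text{-WMin}(\mathcal F_{A_n})$ and $B\in\mathcal F_A$ satisfy $B+2\varepsilon q\lesssim^lW$.*

*Proof* Apply (2) to $\mathcal F_A$ with error $\varepsilon/2$, obtaining $B_1,\dots,B_p$. By (1) and assertion 3 of Theorem 3.1, for large $n$ there are $H_j\in\mathcal F_{A_n}$ with $H_j\lesssim_{\varepsilon/2}B_j$. Choosing minimal sets $W_j\lesssim^lH_j$ proves 1.

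If 2 failed, then $W\subset W_j+\varepsilon q+K$ for some $j$, so $W_j<^lW$. Weak minimality would give
$$W_j\subset W+\operatorname{int}K\subset W_j+\varepsilon q+K.$$
This is impossible because $\inf_{W_j}\psi$ is finite. □

## 5 From Vector Stability to Set Stability

### 5.1 Polyhedral Cones

**Lemma 5.1** *Let $C\subset Y$ be bounded and let $u_1,\dots,u_p\in K$. Every nonempty subset $D$ of $C+\sum_i\mathbb R_+u_i$ is a set-stable region.*

*Proof* After a translation, $C\subset K$. For each $y\in D$, fix a representation $y=c(y)+\sum_it_i(y)u_i$ with $c(y)\in C$ and $t_i(y)\ge0$.

Let $\varphi_n$, $\varphi$ and $y_n$ be as in (E). Then $(\varphi-\varphi_n)(c(y_n))\to0$. If $\varphi(u_i)=0$, the term $t_i(y_n)(\varphi-\varphi_n)(u_i)$ is nonpositive. If $\varphi(u_i)>0$, then $t_i(y_n)$ is bounded and this term tends to zero. Thus (E) holds.

The face $\Phi(E)$ consists of those $\varphi\in S$ that vanish at every $u_i$ for which $t_i$ is unbounded on $E$. There are at most $2^p$ such faces, and Theorem 4.1 applies. □

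**Theorem 5.1** *The following are equivalent:*

1. *$K$ is polyhedral;*
2. *every region is set-stable;*
3. *every region is vector-stable;*
4. *every closed vector-stable region is set-stable.*

*Proof* A polyhedral cone is finitely generated, so 1 ⇒ 2 follows from Lemma 5.1. Clearly 2 implies 3 and 4.

Suppose that $K$ is not polyhedral, so that $S$ is not a polytope. By Straszewicz's theorem [14, Theorem 18.6], $S$ is the closed convex hull of its exposed points. It therefore has a sequence of distinct exposed points $\varphi_k$. Subtracting a multiple of $q$ from an exposing vector, we obtain $u_k\in K$ with
$$\varphi_k(u_k)=0,\qquad\varphi(u_k)>0\quad\text{for }\varphi\in S\setminus\{\varphi_k\}.$$

We may assume that $\varphi_k\to\bar\varphi$ and $\varphi_k\ne\bar\varphi$ for all $k$. The points $u_k/\bar\varphi(u_k)$ violate (E), so 3 fails.

Next, consider
$$D:=\bigcup_{k\ge1}(kq+\mathbb R_+u_k).$$
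Every element of $S$ is at least $k$ on the $k$-th ray. Hence the union is locally finite and $D$ is closed. For the same reason, a sequence as in (E) lies in finitely many rays. Lemma 5.1 then shows that (E) holds, so $D$ is vector-stable. The $k$-th ray has barrier face $\{\varphi_k\}$, so $D$ is not set-stable. Thus 4 fails. □

The positive part of this theorem applies even when the collection of solutions is not relatively compact in the Hausdorff distance.

**Example 5.1** In the Euclidean plane, let $K=\mathbb R^2_+$, $q=(1,1)$ and $B_k=\{(1/k,1),(k,0)\}$. These sets are pairwise incomparable, and their conical extensions are at mutual Hausdorff distance at least $1$. Nevertheless, $B_k\lesssim_{1/k}B_m$ for all $m>k$. On the other hand, the lower bound in the definition of a region cannot be dropped, since the singletons $\{(k,-k)\}$ form a separated sequence.

### 5.2 Convex Regions

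The cone $K$ is *spectrahedral* if it is the inverse image of a cone of real positive semidefinite matrices under a linear map. Lorentz cones are examples.

**Theorem 5.2** *A convex vector-stable region $D$ is set-stable in each of the following cases:*

1. *for every nonempty face $\Psi$ of $S$ there is $\gamma>0$ such that $e(\Phi,\Psi)\ge\gamma$ for all faces $\Phi\supsetneq\Psi$;*
2. *$\dim Y\le3$;*
3. *$K$ is spectrahedral.*

*Proof* 1. Suppose that $D$ has infinitely many barrier faces. Let $\Psi$ be a face of largest dimension that is contained in infinitely many of them, allowing $\Psi=\emptyset$. Choose distinct barrier faces $\Phi_n=\Phi(E_n)\supsetneq\Psi$.

After passing to a subsequence, there are $\varphi_n\in\Phi_n$ with $\varphi_n\to\varphi\notin\Psi$. This follows from compactness of $S$, together with the hypothesis when $\Psi\ne\emptyset$. If $\varphi$ belonged to infinitely many $\Phi_n$, their intersection would contradict the choice of $\Psi$. So we may assume that $\varphi\notin\Phi_n$ for all $n$.

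Choose $\lambda_n\in(0,1]$ with $\lambda_n\sup_{E_n}\varphi_n\le1$, and then $z_n\in E_n$ with $\lambda_n\varphi(z_n)\ge n$. For a fixed $y_0\in D$, the points $y_n=(1-\lambda_n)y_0+\lambda_nz_n$ belong to $D$ and satisfy
$$\varphi_n(y_n)\le\varphi_n(y_0)+1,\qquad\varphi(y_n)\ge n.$$
This contradicts (E). Hence Theorem 4.1 applies.

2. Here $\dim S\le2$, so each point of $S$ lies in at most four faces. Thus case 1 applies.

3. First let $K$ be the positive semidefinite cone and $q=I$. Then $S$ is the set of positive semidefinite matrices of trace one. Its faces are the sets $S_V$ of matrices in $S$ with range in a subspace $V$. A face properly containing $S_V$ contains $vv^\top$ for some unit vector $v\perp V$. This matrix has Frobenius distance at least $1$ from $S_V$, so case 1 applies.

Now let $K=\{y:L(y)\succeq0\}$. For each $y$, we have $L(q)\pm tL(y)\succeq0$ for small $t>0$. Hence $L(y)$ vanishes on $\ker L(q)$. Restricting to the range of $L(q)$ and applying a congruence, we may assume that $L(q)=I$.

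Then $y\le_\varepsilon z$ if and only if $L(y)\le_\varepsilon L(z)$. The convex region $L(D)$ therefore has the Dickson property. By the semidefinite case, so does $\mathscr P_0(L(D))$, and hence so does $\mathscr P_0(D)$. □

The bound on the dimension is sharp.

**Example 5.2** Consider the compact convex set
$$T:=\{\xi\in\mathbb R^3:\ \xi_1\ge0,\ \xi_2^2\le\xi_1\xi_3,\ \xi_1^2\le\xi_3\le1\},$$
which has nonempty interior. Let $Y$ be the four-dimensional space of affine functions on $\mathbb R^3$. Let $K$ be the pointed cone of those that are nonnegative on $T$, and let $q\equiv1$. By separation, $S$ consists of the evaluations at points of $T$.

The functions
$$c_t(\xi):=t^2\xi_1-2t\xi_2+\xi_3$$
belong to $K$. Let $D$ be the convex cone generated by $C:=\{c_0\}\cup\{c_{1/k}:k\ge1\}$. It is closed, because $C$ is compact and its convex hull does not contain $0$.

*The region $D$ is vector-stable.* Fix $\xi\in T$. If $\xi_3=0$, then $\xi=0$ and every $c\in C$ vanishes at $\xi$. Otherwise $c_{1/k}(\xi)\to\xi_3>0$. In either case, the nonzero numbers among $c(\xi)$, $c\in C$, are bounded away from zero.

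Let $\xi^n\to\xi$ in $T$ and $0<\eta<1$. The functions in $C$ are nonnegative and equicontinuous on $T$. Hence, for large $n$,
$$c(\xi^n)\ge(1-\eta)c(\xi)\qquad\text{for all }c\in C.$$
This inequality extends to all $y\in D$ and gives
$$y(\xi)-y(\xi^n)\le\frac\eta{1-\eta}\,y(\xi^n).$$
Since $\eta$ is arbitrary, (E) holds.

*The region $D$ is not set-stable.* For $0<s\le1$, the point $p_s=(s^2,s^3,s^4)$ lies in $T$, and $c_t(p_s)=s^2(t-s)^2$. The barrier face of the ray $\mathbb R_+c_{1/k}$ thus contains $p_{1/j}$ exactly when $j=k$. These faces are all distinct, and Theorem 4.1 applies.

Replacing $T$ by $T\times[0,1]^{d-4}$ and keeping the same functions $c_t$ gives an example in every dimension $d\ge4$.

### 5.3 Semialgebraic Data

**Theorem 5.3** *A vector-stable region $D$ has at most countably many barrier faces. If, in addition, $D$ and $K$ are semialgebraic, then $D$ is set-stable.*

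*Proof* Suppose that there are uncountably many barrier faces. Then there are an integer $M$ and uncountably many distinct nonempty faces $\Phi(E_\alpha)$ of the same dimension, with points $\varphi_\alpha\in\operatorname{ri}\Phi(E_\alpha)$ such that $\sup_{E_\alpha}\varphi_\alpha\le M$.

By (3), these points are distinct. An uncountable subset of $S$ contains one of its accumulation points, so $\varphi_{\alpha_n}\to\varphi_\alpha$ for some $\alpha$ and some $\alpha_n\ne\alpha$. Again by (3), there are $y_n\in E_{\alpha_n}$ with $\varphi_\alpha(y_n)\ge n$. Since $\varphi_{\alpha_n}(y_n)\le M$, this contradicts (E).

Now let $D$ and $K$ be semialgebraic. For $\varphi\in S$, put
$$P(\varphi):=\{\chi\in S:\ \forall M\ \exists N\ \forall y\in D\ \ (\varphi(y)\le M\Rightarrow\chi(y)\le N)\}.$$
This is the intersection, over large $M$, of the faces $\Phi(\{y\in D:\varphi(y)\le M\})$. A decreasing chain of faces stabilizes, so $P(\varphi)$ is a barrier face containing $\varphi$.

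Conversely, let $\varphi\in\operatorname{ri}\Phi(E)$. The face $P(\varphi)$ contains $\varphi$, and so contains $\Phi(E)$. The reverse inclusion holds because $\varphi$ is bounded on $E$. Thus the sets $P(\varphi)$ are exactly the nonempty barrier faces.

By the Tarski-Seidenberg theorem, $P(\varphi)=P(\varphi')$ defines a semialgebraic equivalence relation on the semialgebraic set $S$. Such a relation has a semialgebraic set of representatives [16, Chapter 6, (1.2)]. By the first part this set is countable, and a countable semialgebraic set is finite. Theorem 4.1 completes the proof. □

## 6 Conclusions

For objectives with values in a fixed set that is bounded below, uniform stability of all vector problems is equivalent to the stability of all set problems one solution at a time. Uniform stability of set problems is in general stronger, and the only further obstruction is an infinite family of barrier faces. This obstruction occurs for every nonpolyhedral cone, already for objectives whose values are finite sets.

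Our results concern lower Hausdorff convergence of conical extensions in the image space, and they make no claim about convergence in the decision space. Finite dimension is used in Lemma 2.2 and in the comparison of faces. We do not know a corresponding criterion in infinite dimension, or an exact description of the cones for which every convex vector-stable region is set-stable.
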